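# Partial AUC Maximization from Positive-unlabeled Data without the Class-prior

Claude

*Autonomous unpublished manuscript*

## Abstract

The partial area under the ROC curve (pAUC) measures how well a score function detects positives at low false positive rates (FPRs). It can be maximized from positive and unlabeled (PU) data when the class-prior is known, but PU data do not determine the class-prior. In this paper, we ask how many score functions must be combined to make up for not knowing it. The benchmark is the member of an arbitrary class that is best for the true prior.

Suppose that the FPR range is $[0,\beta]$ and the prior lies in an interval of length $\Delta$, and let $\rho=\min\{1,\Delta/\beta\}$. We prove that the minimax loss of pAUC is $\Theta(\rho)$ with one score function and $\Theta(\rho^2 2^{-k})$ with $k\ge2$. Thus, the second score function squares the error, and every further one halves it. The optimal base becomes $e$ under random selection and $\sqrt2$ for a two-sided FPR range with a short prior interval. With $n$ positive and $n$ unlabeled instances, about $\frac12\log_2 n$ score functions attain the existing known-prior error bound without using either the prior or $\beta$.

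## 1 Introduction

A receiver operating characteristic (ROC) curve records the true positive rate (TPR) that a score function attains at each false positive rate (FPR). In tasks such as intrusion detection and medical screening, only a small part of this curve is usable. The area under that part, called the partial AUC (pAUC), is then the natural training objective (Narasimhan & Agarwal, 2013).

The same tasks often lack verified negatives. Kumagai et al. (2026) showed how to maximize the pAUC from positive and unlabeled (PU) data, given the proportion $\pi$ of positives in the unlabeled data. If a wrong value $\tilde\pi$ is supplied, their Theorem A.8 bounds the error of the objective on the FPR range $[\alpha,\beta]$ by

$$\frac{3|\tilde\pi-\pi|}{(\beta-\alpha)(1-\tilde\pi)}.$$

This bound does not shrink with more data. For the range $[0,0.1]$, it is already vacuous when the prior is off by $0.04$.

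A user who is unsure of $\pi$ could keep several score functions. Validation cannot identify the best one, since validation also needs $\pi$. However, the score functions can be combined without knowing $\pi$. This raises the question: *how many score functions does it take to replace the class-prior?*

In this paper, we answer this question up to constant factors. Our approach rests on a geometric fact. PU data determine one curve for each score function, and the prior only determines the line at which the area under that curve is cut off. All these lines meet at one point of the diagonal. Hence, an improvement that counts for one prior also counts for every larger prior, and one suitably chosen score function halves the error bound for all priors together.

We make three contributions:

1. We determine the minimax regret with $k$ score functions for the range $[0,\beta]$, uniformly in $k$, $\beta$, and the uncertainty about the prior.
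2. We determine the base of the exponential decay for random selection, and for two-sided ranges with a short prior interval.
3. We give a finite-sample method whose statistical error has the order of the known-prior bound and does not grow with $k$.

## 2 Related Work

The full AUC can be maximized from PU data without the prior, because it is an increasing affine function of the AUC between positive and unlabeled data (Menon et al., 2015; Xie & Li, 2018). The underlying linear relation between the two ROC curves is well known (Blanchard et al., 2010; Jain et al., 2017). Blanchard et al. also showed that the prior is unidentifiable in general and has no distribution-free estimation rate. The pAUC methods of Iwata et al. (2020) and Kumagai et al. (2026) take the prior as an input. We show that the linear sensitivity in the latter work is unavoidable with one score function.

Many methods combine classifiers to improve a whole ROC curve. They include the ROC convex hull (Provost & Fawcett, 2001), likelihood-ratio combination (Barreno et al., 2007), and overlaid classifiers (Clémençon & Vayatis, 2010). Omnipredictors compete with a class at all misclassification costs (Gopalan et al., 2022), and nearly optimal sample complexities are known (Okoroafor et al., 2025; Gibbs & Tibshirani, 2025; Noarov & Roth, 2026). Bateni et al. (2026) study how many linear scores omniprediction needs.

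Omniprediction can be applied to PU data to remove the prior, but the guarantees for general classes use polynomially many classifiers in $1/\epsilon$ for error $\epsilon$. This cost is inherent in dominating whole curves, which requires $\Omega(\epsilon^{-1/2})$ score functions (Section A.3). In contrast, we show that $O(\log(1/\epsilon))$ suffice for the pAUC. Our contribution is the selection of these score functions and the matching lower bounds. To combine them, we use the likelihood ratio and an adaptation of the two-player method of Gibbs & Tibshirani (2025).

The constants $1/2$ and $1/e$ are familiar from minimax-regret pricing (Bergemann & Schlag, 2008), which resembles one step of our selection. The random version borrows the small-step idea of the continuous greedy algorithm (Calinescu et al., 2011).

## 3 Preliminaries

Let $p^{\rm p}$ and $p^{\rm n}$ be the positive and negative distributions on $\mathcal X$. A score function $s:\mathcal X\to\mathbb R$ accepts the instances whose scores exceed a threshold. Ties are broken at random, so the points $({\rm FPR},{\rm TPR})$ form a continuous monotone curve from $(0,0)$ to $(1,1)$. For $0\le\alpha<\beta<1$, the pAUC is the area under this curve over $[\alpha,\beta]$, divided by $\beta-\alpha$.

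We write $|A|$ for the area of a planar set, $I(\cdot)$ for the indicator function, and $z_+=\max\{z,0\}$. The letters $c$ and $C$ denote positive absolute constants that may change between lines.

## 4 Proposed Method

Section 4.1 defines the problem. Section 4.2 expresses the pAUCs for all priors as areas in one plane, and Section 4.3 uses this plane to select score functions.

### 4.1 Problem Setting

We observe $N^{\rm p}$ independent instances from $p^{\rm p}$ and, independently, $N$ from $p=\pi p^{\rm p}+(1-\pi)p^{\rm n}$. A value $\pi\in[0,1)$ is *feasible* if $(p-\pi p^{\rm p})/(1-\pi)$ is a probability distribution. We write ${\rm pAUC}_\pi$ for the pAUC with this negative distribution. All feasible priors give the same distribution of PU data.

Let $\mathcal S$ be any class of score functions. A *$k$-merge* is a score of the form

$$g(\mathbf x)=\psi(s_1(\mathbf x),\dots,s_k(\mathbf x),\xi),\qquad s_1,\dots,s_k\in\mathcal S,$$

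where $\psi$ is any measurable function and $\xi$ is an independent uniform variable drawn for each instance. Its regret is

$${\rm Reg}_\pi(g):=\sup_{s\in\mathcal S}{\rm pAUC}_\pi(s)-{\rm pAUC}_\pi(g).$$

Unless stated otherwise, the prior is known to lie in $\Pi=[\pi_1,\pi_2]\subseteq[0,1/2]$, with $\Delta:=\pi_2-\pi_1>0$. The minimax regret is

$$\mathcal E_k:=\sup_{p^{\rm p},\,p,\,\mathcal S}\ \inf_{k\text{-merge }g}\ \sup_{\text{feasible }\pi\in\Pi}{\rm Reg}_\pi(g),$$

where the outer supremum is over problems with a feasible prior in $\Pi$. Since $g$ may depend on $p^{\rm p}$ and $p$, this quantity isolates the cost of the unknown prior. We define $\mathcal E_k^{\rm rand}\le\mathcal E_k$ in the same way, using a distribution over $k$-merges and the expected regret.

### 4.2 pAUC as an Area in the PU Plane

Represent a decision rule by $(u,y)$, its acceptance probabilities under $p$ and $p^{\rm p}$. Let $q_s(y)$ be the smallest $u$ among threshold rules of $s$ with TPR at least $y$. The function $q_s$ is nondecreasing, and the *region* of $s$ is

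$$R_s:=\{(u,y)\in[0,1]^2:u\ge q_s(y)\}.$$

It does not depend on the prior. A constant score has region $B:=\{u\ge y\}$.

Under a feasible prior $\pi$, the FPR of a rule is

$$\phi_\pi(u,y)=\frac{u-\pi y}{1-\pi}=y-\frac{y-u}{1-\pi}.\tag{1}$$

The map $(u,y)\mapsto(\phi_\pi,y)$ multiplies areas by $1/(1-\pi)$. Therefore,

$${\rm pAUC}_\pi(s)=\frac{|R_s\cap W_\pi|}{(1-\pi)(\beta-\alpha)},\qquad W_\pi:=\{(u,y)\in[0,1]^2:\alpha\le\phi_\pi\le\beta\}.\tag{2}$$

Feasibility gives $\phi_\pi\ge0$ on $R_s$. When $\alpha=0$, we can thus replace $W_\pi$ with $H_\pi:=\{(u,y)\in[0,1]^2:\phi_\pi\le\beta\}$. The numerator of Eq. (2) becomes

$$J_s(\pi):=|R_s\cap H_\pi|=\int_0^1\big(L_\pi(y)-q_s(y)\big)_+\,dy,\qquad L_\pi(y):=\beta+\pi(y-\beta).\tag{3}$$

We use Eq. (3) as a definition for infeasible $\pi$ as well. Three properties drive the method.

- **Convexity.** By Eq. (3), $J_s$ is convex and $1$-Lipschitz in $\pi$.
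- **Nestedness.** By Eq. (1), $\phi_\pi$ decreases in $\pi$ outside $B$. Hence $H_\pi\setminus B$ grows with $\pi$.
- **Merging.** Let $g$ rank instances by the likelihood ratio of $(s_1,\dots,s_k)$ between $p^{\rm p}$ and $p$. By the Neyman–Pearson lemma, $R_g$ is convex and contains the region of every merge of these scores. In particular, it contains $B$ and the convex hull of $R_{s_1}\cup\dots\cup R_{s_k}$.

### 4.3 Selection of Score Functions

Let $G\supseteq B$ be the set covered so far, and suppose that $\max_sJ_s(\pi)-|G\cap H_\pi|\le D$. We select the score function whose new area $|(R_s\setminus G)\cap H_\pi|$ reaches $D/2$ at the smallest prior. For smaller priors, no score function adds $D/2$, so the deficit was already below $D/2$. For all other priors, nestedness ensures a gain of at least $D/2$. In both cases, the new deficit is at most $D/2$.

**Algorithm 1** Selection and merging for the range $[0,\beta]$

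**Require:** finitely many regions $R_s$, bound $\beta$, interval $\Pi$, and budget $k\ge2$

1. If $\Delta\ge\beta$, set $G\leftarrow B$ and $D\leftarrow\beta$.
2. Otherwise, select a maximizer of $J_s(\pi_1)$ and a maximizer of $J_s(\pi_2)$. Let $G$ be the convex hull of their regions, and set $D\leftarrow\Delta^2/(4\beta)$.
3. Repeat Lines 4–5 until $k$ selections have been made.
4. Select $s$ for which $|(R_s\setminus G)\cap H_\pi|\ge D/2$ holds at the smallest $\pi\in\Pi$, or any $s$ if it never holds.
5. Set $G\leftarrow G\cup R_s$ and $D\leftarrow D/2$.
6. Merge the selected score functions.

Line 2 uses convexity to make the deficit quadratic in $\Delta$. Lines 3–5 halve it repeatedly. The algorithm never needs to know which priors are feasible. With finite data, it runs on the empirical regions, and Line 6 is carried out as in Section A.4.

## 5 Results

All proofs are in Appendix A. The first theorem gives the exchange rate between score functions and knowledge of the prior.

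**Theorem 5.1.** *Let $\alpha=0$, $\beta\le1/2$, and $\rho=\min\{1,\Delta/\beta\}$. Then $c\rho\le\mathcal E_1^{\rm rand}\le\mathcal E_1\le4\rho$. For every $k\ge2$,*

$$c\,\rho^2\,2^{-k}\le\mathcal E_k\le2\rho^2\,2^{-k},\qquad c\,\rho^2k^{-3}e^{-k}\le\mathcal E_k^{\rm rand}\le4\rho^2e^{-k}.$$

For example, eight score functions lose less than $0.008$ in pAUC for every feasible prior up to $1/2$, however small $\beta$ is and however large $\mathcal S$ is. One merge can also serve all values of $\beta$.

**Theorem 5.2.** *Let $\alpha=0$. For every $p^{\rm p}$, $p$, $\mathcal S$, and $k\ge1$, there is a $k$-merge $g$ such that*

$${\rm Reg}_\pi(g)\le\frac{2^{-k}}{(1-\pi)\beta}$$

*for all $\beta\in(0,1)$ and all feasible $\pi\in[0,1)$.*

When $\alpha>0$, both ends of the range move with the prior. The decay remains exponential, but each end needs its own score functions.

**Theorem 5.3.** *Let $0<\alpha<\beta<1$ and $\nu=\lceil4\Delta/(\beta-\alpha)\rceil$. There is $c'>0$, depending only on $\alpha$, $\beta$, and $\Delta$, such that for all $k\ge1$,*

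$$c'\,2^{-k/2}\le\mathcal E_k\le4\cdot2^{-\lfloor k/(2\nu)\rfloor}.$$

*In particular, $\mathcal E_k=\Theta(2^{-k/2})$ when $\Delta\le(\beta-\alpha)/4$.*

Finally, we consider finite data, under the usual measurability conditions.

**Theorem 5.4.** *Let $\alpha=0$, $k\ge2$, and $n=\min\{N,N^{\rm p}\}\ge3$. Suppose that the sets $\{s>t\}$, for $s\in\mathcal S$ and $t\in\mathbb R$, have VC dimension at most $d$, where $d\ge1$. For $\delta\in(0,1)$, put*

$$\epsilon_n=\sqrt{\frac{d\log(2n)+\log(2/\delta)}{n}}.$$

*(a) Given $\beta$ and $\Pi$, a $k$-merge $g$ can be learned such that, with probability at least $1-\delta$,*

$${\rm Reg}_\pi(g)\le2\rho^22^{-k}+C\epsilon_n/\beta\quad\text{for all feasible }\pi\in\Pi.$$

*(b) Given neither, a $k$-merge $g$ can be learned such that, with probability at least $1-\delta$,*

$${\rm Reg}_\pi(g)\le\frac{2^{-k}+C\epsilon_n}{(1-\pi)\beta}\quad\text{for all }\beta\in(0,1)\text{ and all feasible }\pi\in[0,1).$$

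With $k\ge\frac12\log_2n$, part (b) has the order that Theorem A.6 of Kumagai et al. (2026) gives for empirical pAUC maximization with the true prior and a fixed $\beta$.

The lower bounds also apply at every sample size. Those for $\mathcal E_k^{\rm rand}$ apply to the expected regret of any learner that outputs a $k$-merge. Those for $\mathcal E_k$ apply to any guarantee that holds for all feasible priors together, as in Theorem 5.4.

## 6 Conclusion

We showed that logarithmically many score functions can replace the class-prior in pAUC maximization from PU data, and that this number is optimal. The results concern the size and statistical error of the final model. Selection is a search over $\mathcal S$, and we make no claim about its computational cost for neural networks. For random selection, a factor $k^3$ remains between the bounds.

## References

- M. Barreno, A. Cárdenas, and J. D. Tygar. Optimal ROC curve for a combination of classifiers. In *NeurIPS*, 2007.
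- M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz, and S. Taherijam. Omniprediction with the minimum number of linear scores. arXiv:2611.30625, 2026.
- D. Bergemann and K. Schlag. Pricing without priors. *Journal of the European Economic Association*, 2008.
- G. Blanchard, G. Lee, and C. Scott. Semi-supervised novelty detection. *JMLR*, 2010.
- G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 2011.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- S. Clémençon and N. Vayatis. Overlaying classifiers: a practical approach to optimal scoring. *Constructive Approximation*, 2010.
- I. Gibbs and R. J. Tibshirani. Sample-efficient omniprediction for proper losses. arXiv:2510.12769, 2025.
- P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. In *ITCS*, 2022.
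- T. Iwata, A. Fujino, and N. Ueda. Semi-supervised learning for maximizing the partial AUC. In *AAAI*, 2020.
- S. Jain, M. White, and P. Radivojac. Recovering true classifier performance in positive-unlabeled learning. In *AAAI*, 2017.
- A. Kumagai, T. Iwata, T. Nishiyama, H. Takahashi, K. Adachi, and Y. Fujiwara. Partial AUC maximization from positive-unlabeled data. arXiv:2610.00284, 2026.
- A. K. Menon, B. van Rooyen, C. S. Ong, and R. C. Williamson. Learning from corrupted binary labels via class-probability estimation. In *ICML*, 2015.
- M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*. MIT Press, 2012.
- H. Narasimhan and S. Agarwal. A structural SVM based approach for optimizing partial AUC. In *ICML*, 2013.
- G. Noarov and A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.
- P. Okoroafor, R. Kleinberg, and M. P. Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205, 2025.
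- F. Provost and T. Fawcett. Robust classification for imprecise environments. *Machine Learning*, 2001.
- Z. Xie and M. Li. Semi-supervised AUC optimization without guessing labels of unlabeled data. In *AAAI*, 2018.

## A Theoretical Analysis

We begin with two geometric lemmas and derive the upper bounds from them. We then construct the hard problems and, last, treat finite data.

### A.1 Halving and Squaring the Deficit

In this subsection, $\{R_s\}$ is any finite family of regions, either population or empirical.

**Lemma A.1.** *Let $G_0$ and $V_\theta$, $\theta\in\Theta$, be measurable subsets of $[0,1]^2$ such that the sets $V_\theta\setminus G_0$ are totally ordered by inclusion. Put*

$$M(\theta)=\max_s|R_s\cap V_\theta|,\qquad d_0(\theta)=M(\theta)-|G_0\cap V_\theta|.$$

*For any $D>0$ and integers $k\ge0$ and $m\ge1$, there is a random choice of $k$ regions whose union $G$ with $G_0$ satisfies*

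$$M(\theta)-\mathbb E|G\cap V_\theta|\le D(1+1/m)^{-km}+(d_0(\theta)-D)_+\quad\text{for all }\theta.$$

*For $m=1$, the choice is deterministic.*

*Proof.* Put $\eta=1/m$, $D_j=D(1+\eta)^{-j}$, and $w_0=1-I_{G_0}$. For $j=1,\dots,km$, define

$$\Gamma_j(s,\theta)=\int_{R_s\cap V_\theta}w_{j-1},\qquad \Theta_j(s)=\{\theta:\Gamma_j(s,\theta)\ge D_j\}.$$

The weight $w_{j-1}$ is nonnegative and vanishes on $G_0$. Hence each $\Theta_j(s)$ is upward closed in the order of the sets $V_\theta\setminus G_0$. The finitely many sets $\Theta_j(s)$ are therefore nested. Choose $s_j$ with the largest one, and put

$$w_j=w_{j-1}(1-\eta I_{R_{s_j}}),\qquad d_j(\theta)=M(\theta)-\int_{V_\theta}(1-w_j).$$

Then $d_j(\theta)=d_{j-1}(\theta)-\eta\Gamma_j(s_j,\theta)$.

If $\theta\in\Theta_j(s_j)$, the identity $D_{j-1}=(1+\eta)D_j$ gives

$$d_j(\theta)-D_j\le d_{j-1}(\theta)-D_{j-1}.$$

Otherwise, $\Gamma_j(s,\theta)<D_j$ for every $s$. Since

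$$|R_s\cap V_\theta|\le\Gamma_j(s,\theta)+\int_{V_\theta}(1-w_{j-1}),$$

we obtain $d_j(\theta)\le d_{j-1}(\theta)<D_j$. In both cases, $(d_j(\theta)-D_j)_+$ does not increase. Thus $d_{km}(\theta)\le D_{km}+(d_0(\theta)-D)_+$.

Divide $s_1,\dots,s_{km}$ into $k$ blocks of length $m$, and pick one entry uniformly and independently from each block. Suppose that a point $z\notin G_0$ lies in $t_b$ of the regions in block $b$. By Bernoulli's inequality,

$$\mathbb P(z\notin G)=\prod_b(1-\eta t_b)\le\prod_b(1-\eta)^{t_b}=w_{km}(z).$$

Integrating over $V_\theta$ gives $M(\theta)-\mathbb E|G\cap V_\theta|\le d_{km}(\theta)$. ∎

**Lemma A.2.** *Let $s_1$ and $s_2$ maximize $J_s(\pi_1)$ and $J_s(\pi_2)$, and let $K$ be the convex hull of $R_{s_1}\cup R_{s_2}$. Then*

$$\max_sJ_s(\pi)-|K\cap H_\pi|\le\frac{\Delta^2}{4\beta}\quad\text{for all }\pi\in\Pi.$$

*Proof.* Every region contains $(0,0)$, $(1,0)$, and $(1,1)$, so $K\supseteq B$. Write $K=\{u\ge q(y)\}$, where $q$ is convex and continuous with $0\le q(y)\le y$. Put $J_K(\pi)=|K\cap H_\pi|$.

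The function $L_\pi-q$ is concave and positive at $0$. Hence it has at most one zero, and it is nonnegative exactly on an interval $[0,r(\pi)]$. Since $q(\beta)\le\beta=L_\pi(\beta)$, we have $r(\pi)\ge\beta$. It follows that $r$ is nondecreasing. Differentiating Eq. (3) gives

$$J_K'(\pi)=\int_0^{r(\pi)}(y-\beta)\,dy.$$

Take $\pi<\pi'$ with $r:=r(\pi)<r':=r(\pi')$. Then $q(r)=L_\pi(r)$ and $q(r')\le L_{\pi'}(r')$. Because $q(y)/y$ is nondecreasing,

$$\pi+\frac{(1-\pi)\beta}{r}=\frac{q(r)}r\le\frac{q(r')}{r'}\le\pi'+\frac{(1-\pi)\beta}{r'}.$$

Using $rr'\le1$ and $\pi\le1/2$, we get $r'-r\le2(\pi'-\pi)/\beta$. Thus $J_K'$ is $(2/\beta)$-Lipschitz, and $J_K$ lies at most $(2/\beta)\Delta^2/8$ below its chord over $\Pi$.

Every $J_s$ is convex and is at most $J_K$ at both endpoints. It therefore lies below that chord. ∎

### A.2 Upper Bounds

Nondecreasing functions from $[0,1]$ to $[0,1]$ form a totally bounded subset of $L^1$. Hence, for any $\gamma>0$, a finite subclass of $\mathcal S$ approximates every region to within area $\gamma$. It thus suffices to bound $\mathcal E_k$ and $\mathcal E_k^{\rm rand}$ for finite classes. We always use the likelihood-ratio merge, whose region contains the constructed set $G$.

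*Proof of the upper bounds in Theorem 5.1.* By Eq. (2), the regret is at most $2/\beta$ times any nonnegative bound on the area deficit.

For $k=1$, maximize $J_s(\pi_1)$. The Lipschitz property bounds the deficit by $2\Delta$. The regret is also at most one, so it is at most $4\rho$.

For $k\ge2$, apply Lemma A.1 to the sets $H_\pi$, with the following initial values.

- If $\Delta\ge\beta$, take $G_0=B$, $D=\beta$, and $k$ selections. For feasible $\pi$, we have $d_0(\pi)\le(1-\pi)\beta\le D$.
- If $\Delta<\beta$, take $G_0=K$, $D=\Delta^2/(4\beta)$, and $k-2$ further selections. Lemma A.2 gives $d_0(\pi)\le D$.

With $m=1$, this is Algorithm 1, and the final deficit is at most $\beta\rho^22^{-k}$ in both cases. As $m\to\infty$, the bound on the expected deficit tends to at most $(e^2/4)\beta\rho^2e^{-k}$. Multiplying by $2/\beta$ proves both claims. ∎

*Proof of Theorem 5.2.* Pass to a finite subclass with $\gamma=2^{-k-1}$. Apply Lemma A.1 to the strips $V_r=\{y\le r\}$, with $G_0=B$, $D=1/2$, and $m=1$. The resulting merge satisfies

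$$\int_0^r(q_g-q_s)\,dy=|R_s\cap V_r|-|R_g\cap V_r|\le2^{-k}$$

for all $s\in\mathcal S$ and $r\in[0,1]$.

Fix $s$, $\beta$, and a feasible $\pi$. The FPR is nondecreasing along the curve of $s$, so $L_\pi-q_s$ is nonincreasing. Hence $J_s(\pi)=\int_0^r(L_\pi-q_s)\,dy$ for some $r$. For the same $r$, we have $J_g(\pi)\ge\int_0^r(L_\pi-q_g)\,dy$. Therefore,

$$J_s(\pi)-J_g(\pi)\le\sup_r\big(|R_s\cap V_r|-|R_g\cap V_r|\big).\tag{4}$$

Dividing by $(1-\pi)\beta$ completes the proof. ∎

*Proof of the upper bound in Theorem 5.3.* First suppose that $\nu=1$. Outside $B$, Eq. (1) gives

$$0\le\phi_{\pi_1}-\phi_\pi\le4\Delta\le\beta-\alpha\quad\text{for }\pi\in\Pi.$$

Thus, outside $B$,

$$W_\pi\cap H_{\pi_1}=H_{\pi_1}\cap\{\phi_\pi\ge\alpha\},\qquad W_\pi\setminus H_{\pi_1}=H_\pi\setminus H_{\pi_1}.$$

The first family shrinks with $\pi$, and the second grows. Also, $|W_\pi|\le\beta-\alpha$.

Apply Lemma A.1 to each family with $G_0=B$, $D=\beta-\alpha$, $m=1$, and $\lfloor k/2\rfloor$ selections. Merging all selected scores leaves a deficit of at most $2(\beta-\alpha)2^{-\lfloor k/2\rfloor}$ on $W_\pi$, and Eq. (2) gives the claim.

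For general $\nu$, divide $\Pi$ into $\nu$ equal intervals and give $\lfloor k/(2\nu)\rfloor$ selections to each of the $2\nu$ families. ∎

### A.3 Lower Bounds

We specify distributions $p^{\rm p}$ and $\bar p^{\rm n}$ and set $p=\pi_2p^{\rm p}+(1-\pi_2)\bar p^{\rm n}$. Every $\pi\in\Pi$ is then feasible, with negative distribution

$$(1-\kappa)\bar p^{\rm n}+\kappa p^{\rm p},\qquad \kappa=\frac{\pi_2-\pi}{1-\pi}.$$

Every $\kappa\in[0,\Delta]$ occurs, and we use only these values. In particular, $\kappa\le1/2$.

Describe a rule by its FPR $x$ under $\bar p^{\rm n}$ and its height $h=y-x$ above the diagonal. Its FPR under $\pi$ is $x+\kappa h$. By Eq. (2), a difference of pAUCs equals $(1-\kappa)/(\beta-\alpha)$ times the corresponding difference of $(x,h)$-areas inside

$$Z_\kappa:=\{\alpha\le x+\kappa h\le\beta\}.$$

*Proof of the lower bound for $k=1$.* Let $\mathcal X=\{0,1\}^2$, with independent coordinates under both $p^{\rm p}$ and $\bar p^{\rm n}$. Let $\mathcal S$ consist of the two coordinates. Choose their distributions so that their curves bound triangles with base from $(0,0)$ to $(1,0)$ and apexes $(0,a)$ and $(\beta,1-\beta)$, respectively. Here

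$$0\le a\le\bar a:=\frac{1-\beta}{2-\beta}\le\frac23(1-\beta).$$

Both curves are concave, so no function of one coordinate improves on that coordinate.

Let $F_1(\kappa)$ and $F_2(\kappa)$ be the areas of the triangles inside $Z_\kappa$. Then $F_i'(\kappa)=-h_i(\kappa)^2/2$, where $h_i(\kappa)$ is the height at which the line $x+\kappa h=\beta$ leaves triangle $i$. For $\kappa\le\kappa_0:=\rho\beta/4$,

$$h_1\le\tfrac23(1-\beta),\qquad h_2=\frac{1-\beta}{1+\kappa(1-\beta)/\beta}\ge\tfrac45(1-\beta).$$

Hence $(F_2-F_1)'\le-1/50$ on $[0,\kappa_0]$.

For $a=\bar a$, we have $F_1(0)=F_2(0)$, so $F_1>F_2$ at $\kappa_0/2$. For $a=0$, the reverse inequality holds. Choose $a$ so that the areas agree at $\kappa_0/2$.

Each coordinate now loses area at least $\kappa_0/100$ at one endpoint of $[0,\kappa_0]$. One coordinate is selected with probability at least $1/2$, and the regret of a $1$-merge is never negative here. Thus $\mathcal E_1^{\rm rand}\ge\rho/1600$. ∎

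The remaining bounds use a construction in which each score function contributes one small triangle.

**Lemma A.3.** *Let $\Lambda$ be the graph of a continuous concave function $h(x)$ on $[0,1]$, with $h(0)=h(1)=0$ and slopes at least $-1$. Take finitely many arcs of $\Lambda$ with disjoint interiors. Let $T_i$ be the triangle spanned by the endpoints and one interior point of arc $i$. There is a problem with one score function $s_i$ per triangle such that every merge $g$ of $\{s_l:l\in A\}$ satisfies*

$${\rm Reg}_\pi(g)\ge\frac{1-\kappa}{\beta-\alpha}\Big(|T_i\cap Z_\kappa|-\sum_{l\in A}|T_l\cap Z_\kappa|\Big)\quad\text{for all }i\text{ and }\kappa\in[0,\Delta].$$

*Proof.* Join $(0,0)$, all triangle vertices, and $(1,0)$ in order along $\Lambda$. Give $\mathcal X$ one point for each edge of this polygon. Its $\bar p^{\rm n}$-mass is the increment of $x$ along the edge, and its $p^{\rm p}$-mass is the increment of $x+h$. Both sets of masses are nonnegative and sum to one.

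Each triangle corresponds to two points of $\mathcal X$. Let $\mathcal P_A$ be the partition that pools these two points for each $l\notin A$ and leaves all other points separate. By concavity, the likelihood-ratio score on $\mathcal P_A$ has the region of the base polygon for $\mathcal P_\emptyset$, together with the triangles $T_l$ for $l\in A$.

Let $s_i$ be this score for $A=\{i\}$. The vector $(s_l)_{l\in A}$ is constant on the cells of $\mathcal P_A$. By the Neyman–Pearson lemma, the region of $g$ is contained in the region for $\mathcal P_A$. Comparing the latter with the region of $s_i$ proves the claim. ∎

The quantity $x+\kappa h$ is nondecreasing along $\Lambda$. Thus a boundary line of $Z_\kappa$ through an endpoint of an arc separates the earlier triangles from the later ones.

*Proof of the lower bounds in Theorem 5.1 for $k\ge2$.* Put $w=\rho\beta/4$ and $\sigma=\rho/32$. Consider the parabolic arc

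$$(x(t),h(t))=\big(\beta-w(1-t),\ \tfrac12-\sigma(1-t)^2\big),\qquad0\le t\le1.$$

Its slope decreases from $1/(4\beta)$ to $0$. Join its ends to $(0,0)$ and $(1,0)$. The first segment has slope greater than $1/(4\beta)$, and the last has slope in $[-1,0)$. This gives a valid curve $\Lambda$.

The line $x+\kappa h=\beta$ passes through the point with parameter $t$ when $\kappa=w(1-t)/h(t)$, which is at most $4w\le\Delta$. Hence the prior can place the cut anywhere on the parabolic arc.

Fix $b>1$ and an integer $Q$. Divide $[0,1]$, from left to right, into intervals with lengths $\ell_i$ proportional to $b^{i/3}$, for $i=0,\dots,Q$. Let $T_i$ be spanned by the points at the ends and midpoint of interval $i$. Its area is

$$a_i=\frac{w\sigma\ell_i^3}{8}=a_0b^i.$$

Since $\ell_Q\ge1-b^{-1/3}$,

$$a_0\ge\frac{\rho^2\beta}{1024}(1-b^{-1/3})^3\,b^{-Q}.\tag{5}$$

Place the cut at the right end of $T_i$. Lemma A.3 bounds the regret from below by $(1-\kappa)e_i/\beta$, where

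$$e_i=a_i-\sum_{l\in A,\ l\le i}a_l.$$

For deterministic selection, take $b=2$ and $Q=k$. Some index is not selected. For the smallest such $i$,

$$e_i=a_02^i-a_0(2^i-1)=a_0.$$

Eq. (5) gives $\mathcal E_k\ge c\rho^22^{-k}$.

For random selection, take $b=1+1/k$ and $Q=k(k+1)$. Put $\omega_i=1/a_i-1/a_{i+1}$ for $i<Q$, and $\omega_Q=1/a_Q$. These weights are positive and satisfy $\sum_{i\ge l}\omega_i=1/a_l$. For every set $A$ of at most $k$ indices,

$$\sum_i\omega_ie_i\ge Q(1-1/b)+1-k=1.$$

Since $\sum_i\omega_i=1/a_0$, some $i$ has $\mathbb Ee_i\ge a_0$. Moreover, $b^{-Q}\ge e^{-k-1}$ and $1-b^{-1/3}\ge1/(3k+3)$. Eq. (5) gives $\mathcal E_k^{\rm rand}\ge c\rho^2k^{-3}e^{-k}$. ∎

*Proof of the lower bound in Theorem 5.3.* Let $\Lambda$ be the graph of $h=x(1-x)$. It meets $Z_\kappa$ over an interval $[x_-(\kappa),x_+(\kappa)]$. Both endpoints are continuous and strictly decreasing in $\kappa$, starting from $\alpha$ and $\beta$. Fix $\kappa_0\in(0,\Delta]$ with $x_+(\kappa_0)>\alpha$.

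Place $\lfloor k/2\rfloor+1$ triangles over each of the intervals

$$[x_-(\kappa_0),\,x_-(\kappa_0/2)]\qquad\text{and}\qquad[x_+(\kappa_0/2),\,x_+(0)].$$

Use the preceding construction with $b=2$. Let the areas double toward the left in the left group and toward the right in the right group. The smallest area in each group is at least $c''2^{-k/2}$, where $c''>0$ does not depend on $k$.

For $\kappa\le\kappa_0/2$, the window excludes the left group and can include exactly any initial portion of the right group. For $\kappa\in[\kappa_0/2,\kappa_0]$, it excludes the right group and can include exactly any final portion of the left group. In both cases, these portions consist of the smallest triangles of the group.

One group receives at most $\lfloor k/2\rfloor$ selections. Place the cut just beyond its smallest unselected triangle. As before, the deficit equals the smallest area in that group, and Lemma A.3 gives the claim. ∎

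Lemma A.3's construction also proves the statement about whole curves in Section 2. Place $k+1$ triangles over equal subintervals of $[0,1]$ on $h=x(1-x)$, with apexes at the midpoints. Every $k$-merge misses one of them and loses at least $1/(4(k+1)^2)$ in TPR at its apex.

### A.4 Finite-sample Analysis

Say that a region $R'$ *$\epsilon$-dominates* $R$ if, for every $(u,y)\in R$, there is $(u',y')\in R'$ with $u'\le u+\epsilon$ and $y'\ge y-\epsilon$. Let $q$ and $q'$ be the boundary functions of $R$ and $R'$, extended by zero to negative arguments. Domination gives $q'(y-\epsilon)\le q(y)+\epsilon$, so

$$|R\setminus R'|\le\epsilon+\int_0^1\big(q'(y)-q'(y-\epsilon)\big)\,dy\le2\epsilon.\tag{6}$$

Form three disjoint folds, each with $n'=\lfloor n/3\rfloor$ pairs of one positive and one unlabeled instance. The first fold defines empirical regions $\widehat R_s$, of which there are finitely many.

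By the VC inequality (Mohri et al., 2012), with probability at least $1-\delta/3$, both empirical acceptance probabilities of every set $\{s>t\}$ are within $C\epsilon_n$ of their true values. Limits and convex combinations extend this to all threshold rules. On this event, $\widehat R_s$ $C\epsilon_n$-dominates $R_s$ for all $s$.

Select $k$ score functions using the first fold, and let $\widehat K$ be the convex hull of their empirical regions. The next lemma adapts the merging method of Gibbs & Tibshirani (2025) to two samples.

**Lemma A.4.** *On the above event, the other two folds yield a merge $g$ of the selected score functions such that $R_g$ $C\epsilon_n$-dominates $\widehat K$ with probability at least $1-2\delta/3$.*

*Proof.* For $f:\mathcal X\to[0,1]$, write $z(f)=(\mathbb E_pf,\mathbb E_{p^{\rm p}}f)$. Put $U_\lambda(u,y)=(1-\lambda)y-\lambda u$, and let $\lambda_i=i/n$ for $i=1,\dots,n$.

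Among the threshold sets of the selected scores, including $\emptyset$ and $\mathcal X$, let $A_i$ maximize the first-fold value of $U_{\lambda_i}$. Then

$$U_{\lambda_i}(z(I_{A_i}))\ge\max_{\widehat K}U_{\lambda_i}-C\epsilon_n.\tag{7}$$

Process the second-fold pairs $(\mathbf x_t^{\rm p},\mathbf x_t)$ in order. At time $t$, use probability weights

$$v_{t,i}\propto\exp\Big(\sqrt{2\log n/n'}\sum_{\tau<t}e_{\tau,i}\Big),$$

and define

$$f_{t,i}(\mathbf x)=\min\Big\{1,\ \frac{\big(\sum_lv_{t,l}I_{A_l}(\mathbf x)-\sum_{l<i}v_{t,l}\big)_+}{v_{t,i}}\Big\},$$

$$\chi_{t,i}=I_{A_i}-f_{t,i},\qquad e_{t,i}=(1-\lambda_i)\chi_{t,i}(\mathbf x_t^{\rm p})-\lambda_i\chi_{t,i}(\mathbf x_t)\in[-1,1].$$

For each $\mathbf x$, the sequence $f_{t,i}(\mathbf x)$ equals one before some index $i_0$ and zero after it. Also, $\sum_iv_{t,i}\chi_{t,i}(\mathbf x)=0$. Therefore,

$$\sum_iv_{t,i}\lambda_i\chi_{t,i}(\mathbf x)=\sum_iv_{t,i}(\lambda_i-\lambda_{i_0})\chi_{t,i}(\mathbf x)\ge0,$$

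which implies $\sum_iv_{t,i}e_{t,i}\le0$. The exponential-weights bound (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2) now gives

$$\max_i\sum_te_{t,i}\le\sum_t\sum_iv_{t,i}e_{t,i}+\sqrt{2n'\log n}\le\sqrt{2n'\log n}.$$

Let $\bar f_i$ be the average of $f_{t,i}$ over $t$, and put $z_i=z(\bar f_i)$. Given the past, $e_{t,i}$ has mean $U_{\lambda_i}(z(I_{A_i}))-U_{\lambda_i}(z(f_{t,i}))$. Apply Azuma's inequality, a union bound over $i$, and Eq. (7). Since $U_\lambda$ is $2$-Lipschitz in $\lambda$, with probability at least $1-\delta/3$,

$$\max_iU_\lambda(z_i)\ge\max_{\widehat K}U_\lambda-C\epsilon_n\quad\text{for all }\lambda\in[0,1].$$

By the minimax theorem, each $(u,y)\in\widehat K$ then has a convex combination $(u',y')$ of the $z_i$ with $u'\le u+C\epsilon_n$ and $y'\ge y-C\epsilon_n$.

Estimate every $z_i$ by its third-fold average $\hat z_i$. Hoeffding's inequality makes all coordinate errors at most $C\epsilon_n$ with probability at least $1-\delta/3$. Form the upper-left boundary of the convex hull of these estimates, $(0,0)$, and $(1,1)$. Keep one index for each vertex other than these two endpoints, and let $g(\mathbf x)$ count the kept indices with $\bar f_i(\mathbf x)\ge\xi$.

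Since $\bar f_1\ge\dots\ge\bar f_n$, the curve of $g$ is the polygon through the kept points $z_i$ and the two endpoints. It lies within $C\epsilon_n$ of the empirical boundary, which dominates every convex combination of the $\hat z_i$. Hence $R_g$ $C\epsilon_n$-dominates $\widehat K$. Finally, $g$ depends on $\mathbf x$ only through the selected scores. ∎

*Proof of Theorem 5.4.* By Eq. (6) and Lemma A.4, with probability at least $1-\delta$, every $s\in\mathcal S$ and every measurable $V$ satisfy

$$|R_s\cap V|-|R_g\cap V|\le|\widehat R_s\cap V|-|\widehat K\cap V|+C\epsilon_n.\tag{8}$$

For (a), select by Algorithm 1 on the empirical regions. At a feasible prior, the initial deficit exceeds $D$ by at most $C\epsilon_n$. For Line 1, this follows from Eq. (6) and $J_s(\pi)\le\beta$. For Line 2, it follows from Lemma A.2. Lemma A.1 then bounds the right side of Eq. (8), with $V=H_\pi$, by $\beta\rho^22^{-k}+C\epsilon_n$. Dividing by $(1-\pi)\beta$ proves (a).

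For (b), select by Lemma A.1 on the strips $V_r$, with $G_0=B$, $D=1/2$, and $m=1$. This uses neither $\pi$ nor $\beta$. Eq. (8) bounds every population strip deficit by $2^{-k-1}+C\epsilon_n$. Eqs. (4) and (2) complete the proof. ∎
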